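\documentclass[]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}

\title{What Global Kernel Structure Is Worth in\\ Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function in the RKHS of an isotropic kernel can be optimized globally, by kernel regression, or locally, using only its H\"older smoothness. Lee and Javidi showed that the local approach loses nothing for several standard kernels, and suggested that such a reduction may hold in general. We settle this question. We give a spectral formula, sharp up to logarithms, for the minimax regret of every H\"older continuous isotropic kernel on $[0,1]^d$. It implies that global structure is worth at most one dimension: the regret exponent lies between the H\"older exponents for dimensions $d-1$ and $d$, and every value in between occurs. There is no gain if the kernel remains positive definite in dimension $d+1$. We then show that the gain can vanish entirely under a memory constraint. In every dimension there are isotropic kernels, and arbitrarily large horizons $n$, for which global methods beat local ones by a power of $n$, while a local polynomial method is optimal up to logarithms among all algorithms with $n^c$ bits of memory. The proof is a new transport argument. It gives a polynomial time--space lower bound for a learner that queries adaptively, may revisit any point, and only has to name the best arm.
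\end{abstract}

\section{Introduction}

A learner chooses points $x_1,\dots,x_n\in\X$ one at a time and observes $f(x_i)+\eta_i$, where $f$ is unknown. Its cumulative regret is
\[\Reg_n=\sum_{i=1}^n\big(\max_\X f-f(x_i)\big).\]
Suppose that $f$ lies in the unit ball of a reproducing kernel Hilbert space (RKHS) on $\X=[0,1]^d$. A global algorithm fits one kernel regressor to all the samples. A local algorithm fits separate polynomials on small cubes, so it ignores whatever the kernel says about distant points. If the RKHS embeds in the H\"older space $\mathcal C^\alpha$, the local approach has regret $\tO(n^{(\alpha+d)/(2\alpha+d)})$ \cite{LWS}.

Lee and Javidi \cite{LJ} asked whether the global information is of any use. For six kernel families they found no benefit, and they suggested that optimization in isotropic RKHSs may always reduce to optimization of smooth functions. They also called for a study of the computational tradeoffs between the two approaches.

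We address both points. The reduction is false in general, and we determine exactly how far it can fail. We also exhibit kernels for which it fails statistically but is restored in full once memory is limited.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} summarizes the results. Sections~\ref{sec:spectrum} and~\ref{sec:global} treat unrestricted algorithms, Section~\ref{sec:local} treats local ones, and Section~\ref{sec:memory} contains the memory lower bounds. Section~\ref{sec:discussion} discusses what remains open.

\subsection{Preliminaries}\label{sec:prelim}
Further details are in Appendix~\ref{app:prelim}.
\begin{itemize}
\item We write $k(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)$, with RKHS $\mathcal H_k$ and norm $\|\cdot\|_k$. The mass of the $j$th spectral shell is $\nu_j=\nu(j-1\le|\omega|<j)$.
\item The \emph{H\"older index} of $k$ is $\alpha=\sup\{a:\mathcal H_k\hookrightarrow\mathcal C^a(\X)\}$. The H\"older regret exponent in dimension $d'$ is $\rho_\alpha(d')=\frac{\alpha+d'}{2\alpha+d'}$.
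\item $\Reg_n^*$ is the minimax expected regret over $\|f\|_k\le1$, and $\rho(k)=\limsup_n\log\Reg^*_n/\log n$.
\item $\Reg^*_{n,M}$ is the minimax regret among algorithms that keep $M$ bits between rounds. Computation within a round is unlimited, and any point may be queried at any time.
\item $\gamma_n=\max_{x_1,\dots,x_n}\frac12\log\det(I+[k(x_i,x_j)])$ is the maximum information gain.
\item $\tO$ and $\tilde\Theta$ hide powers of $\log n$. The constants $c,C>0$ may change from line to line.
\end{itemize}

\subsection{Bandit Optimization}\label{sec:related}

Kernelized bandits were introduced in \cite{SKKS}. Regret $\tO(\sqrt{n\gamma_n})$ is attainable \cite{VKMFC,LS}, and Ma and Scarlett \cite{MS} recently showed that this is optimal up to logarithms for every non-constant continuous kernel. Janz, Akhavan and Tsybakov \cite{JAT} found the order of $\gamma_n$ under two-sided bounds on a spectral density. For the Mat\'ern kernel, the lower bound of \cite{SBC} equals the H\"older rate. Singh \cite{Singh} explained this through Besov spaces, and \cite{LJ} extended the explanation to other kernels. These comparisons need a spectral density that decays regularly, which isotropy alone does not provide.

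Little memory is needed for unstructured bandits \cite{LPSY} or Lipschitz bandits \cite{ZH}. The published memory lower bounds for stochastic bandits that we know of impose a second restriction, on the number of passes over the arms \cite{AKP} or on the number of batches \cite{HLZH,LH}. The time--space lower bounds for learning in \cite{Shamir,Raz,DS} assume that the learner receives random samples. Adaptive access to a fixed input is much harder to handle when the output is short. For noiseless decision problems, the bounds of \cite{BSSV} exceed the input length by less than a logarithmic factor. We obtain a polynomial bound by exploiting the observation noise.

\subsection{Overview of Results}\label{sec:overview}

\begin{table}[ht]
\centering\small
\caption{Regret exponents for isotropic kernels of H\"older index $\alpha$.}\label{tab:main}
\begin{tabular}{lcc}
\toprule
\textbf{Kernel}&\textbf{Unlimited memory}&\textbf{Polylogarithmic memory}\\
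\midrule
Positive definite on $\RR^{d+1}$&$\rho_\alpha(d)$&$\rho_\alpha(d)$\\[2pt]
Positive definite on $\RR^{d}$&any value in $[\rho_\alpha(d-1),\rho_\alpha(d)]$&at most $\rho_\alpha(d)$\\[2pt]
Theorem~\ref{thm:collapse}, at its horizons&$\frac12+\frac{d-\zeta}{4\alpha+4d}$&$\frac12+\frac{d}{4\alpha+4d}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}\label{ass}
The kernel $k$ is continuous, isotropic, non-constant and positive definite on $\RR^d$, with $k(0)=1$ and $\alpha>0$. The objective satisfies $\|f\|_k\le1$. The noise variables are independent $N(0,1)$.
\end{assumption}

Our contributions, summarized in Table~\ref{tab:main}, are as follows.
\begin{itemize}
\item We express the minimax regret of every such kernel through its shell masses, up to logarithms. No spectral density is assumed (Theorem~\ref{thm:formula}).
\item We prove that global structure is worth at most one dimension, that this is sharp, and that positive definiteness in one further dimension removes the gain (Theorem~\ref{thm:onedim}).
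\item We show that a small random perturbation of the objective can hide all long-range information from an algorithm with limited memory (Proposition~\ref{prop:mask}). This is the main technical result.
\item We use it to determine the memory-limited minimax regret, up to logarithms, for an explicit linear bandit and for isotropic kernels in every dimension (Theorems~\ref{thm:linear} and~\ref{thm:collapse}). In both cases it equals the regret of an algorithm that ignores the global structure.
\end{itemize}

\section{Main Results}

\subsection{Kernel Spectrum Analysis}\label{sec:spectrum}

Smoothness depends only on how much spectral mass lies at high frequencies. We record this standard fact in the form that we need.

\begin{proposition}[H\"older Index]\label{prop:index}
$\alpha=\sup\{a:\nu(|\omega|\ge R)=O(R^{-2a})\}$.
\end{proposition}

The proof is in Appendix~\ref{app:index}. Regret, in contrast, also depends on how this mass is spread among the shells.

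\subsection{Global Structure via Spectral Shells}\label{sec:global}

\subsubsection{Minimax Regret Analysis}

\begin{theorem}[Regret of an Isotropic Kernel]\label{thm:formula}
Under Assumption~\ref{ass},
\[c\sqrt{nD_n}\le\Reg_n^*\le\tO\big(\sqrt{nD_n}\big),\qquad D_n=\sum_{j\ge1}\min\{j^{d-1},\,n\nu_j\}.\]
\end{theorem}

\textit{Proof Outline:} On the unit cube, the $j$th shell has about $j^{d-1}$ degrees of freedom. Counting them bounds $\gamma_n$, by the low-rank-plus-residual argument of \cite{JAT}. Isotropy forces the mass of a shell to be shared evenly among them. This lets us build a peak whose translates are hard to detect, in the spirit of \cite{SBC,MS}. Appendix~\ref{app:formula} has the details.

\subsubsection{Comparison with the H\"older Rate}

\begin{theorem}[Global Structure Is Worth at Most One Dimension]\label{thm:onedim}
Let $0<\alpha<\infty$.
\begin{enumerate}[label=(\alph*)]
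\item Every kernel of index $\alpha$ satisfying Assumption~\ref{ass} has $\rho_\alpha(d-1)\le\rho(k)\le\rho_\alpha(d)$.
\item If its radial profile is also positive definite on $\RR^{d+1}$, then $\rho(k)=\rho_\alpha(d)$.
\item For every $\zeta\in[0,1]$, some isotropic kernel of index $\alpha$ has $\Reg^*_n=\tilde\Theta(n^{\rho_\alpha(d-\zeta)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:formula}, the exponent $\rho_\alpha(d')$ corresponds to $D_n=n^{d'/(2\alpha+d')}$.

(a) For $a<\alpha$ and all $R\ge1$, Proposition~\ref{prop:index} gives $D_n\le CR^d+CnR^{-2a}$. Take $R=n^{1/(2a+d)}$. For $a>\alpha$, infinitely many powers of two $R$ satisfy $\nu(R\le|\omega|<2R)\ge R^{-2a}$. For these, $D_n\ge\min\{R^{d-1},nR^{-2a}\}$, and we take $n=\lceil R^{2a+d-1}\rceil$. Now let $a\to\alpha$ from each side.

(b) Here $\nu$ is the projection of an isotropic measure $\nu'$ on $\RR^{d+1}$. The tails of $\nu'$ dominate those of $\nu$, so for $a>\alpha$ we have $\nu'(R\le|\omega|<2R)\ge R^{-2a}$ for infinitely many powers of two $R$. The uniform distribution on a sphere of radius $r$ in $\RR^{d+1}$ projects to a density of at least $cr^{-d}$ on the ball of radius $r$. Hence $\nu_j\ge cj^{d-1}R^{-2a-d}$ for $j\le R$. It follows that $D_n\ge cR^d$ at $n=\lceil R^{2a+d}\rceil$.

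(c) For each power of two $R$, divide a mass proportional to $R^{-2\alpha}$ equally among $\lceil R^{1-\zeta}\rceil$ spheres with distinct integer radii in $[R,2R)$. The index is $\alpha$, and
\[D_n\asymp\sum_R\min\{R^{d-\zeta},nR^{-2\alpha}\}=\tilde\Theta\big(n^{(d-\zeta)/(2\alpha+d-\zeta)}\big).\qedhere\]
\end{proof}

Part (c) disproves the general reduction in every dimension. Part (b) proves it, at the level of exponents, for a class that contains all scale mixtures of Gaussian kernels with $0<\alpha<\infty$.

\subsection{Local Structure via Piecewise Polynomials}\label{sec:local}

Our benchmark is a local algorithm that treats one cube at a time. It is a routine combination of the passes of \cite{LPSY,ZH} with barycentric spanners \cite{AK}.

\begin{proposition}[Local Optimization]\label{prop:local}
Partition $\X$ into $K\le n$ cubes. Suppose that $|f|\le1$ and that, on each cube, $f$ is uniformly within a known $\varepsilon$ of a given $b$-dimensional space of polynomials. Then an algorithm with $\mathrm{poly}(b,\log n)$ bits has expected regret at most $\mathrm{poly}(b,\log n)(\sqrt{nK}+n\varepsilon)$.
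\end{proposition}

The proof is in Appendix~\ref{app:local}. On $\mathcal C^a$ we may take $\varepsilon=CK^{-a/d}$, which gives the exponent $\rho_a(d)$. With single arms in place of cubes, the bound is $\tO(\sqrt{nK})$.

\subsection{Global versus Local Optimization with Limited Memory}\label{sec:memory}

A global method wins because a peak of $f$ at $z$ is accompanied by a faint tail that is spread over the domain and identifies $z$. We show that adding a small random \emph{mask} makes this tail useless to an algorithm with little memory.

\subsubsection{Masking Analysis}

In the next statement $\X$ is any measurable space, $\Y$ and $\Z$ are finite sets, and $z$ is uniform on $\Z$. One should think of $\psi_y$ as a localized function and of $\phi_y$ as an approximation to it in the RKHS.

\begin{proposition}[Masking]\label{prop:mask}
Let $\Gamma$ be an integer larger than an absolute constant. Suppose that $n\ge\Gamma^{26}$ and $M+2\log(n|\Y|)\le\Gamma$, and put
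\[s=\sqrt{\Gamma/n},\qquad\mu=\Gamma^{-64},\qquad\tau=\Gamma^{19}s.\]
Let the functions $\psi_y,\phi_y,u_z$ on $\X$ and the vectors $t^z\in\RR^\Y$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\sum_y|\psi_y|\le1$ and $\|\phi_y-\psi_y\|_\infty\le\mu$;
\item $\|t^z\|_\infty\le s$, and $\E_z\langle c,t^z\rangle^2\le s^2\|c\|_2^2$ for all $c\in\RR^\Y$;
\item $|u_z|\le1$, and $n\,\E_zu_z(x)^2\le1/10$ for all $x$.
\end{enumerate}
Independently of $z$, let $\theta\in\RR^\Y$ have independent coordinates with density proportional to $1/\cosh(r/\tau)$. Let $\PP(\theta\in\Theta)\ge0.9$. Run any $M$-bit algorithm on
\[f=f_\theta+r_z+u_z,\qquad f_\theta=\sum_y\theta_y\phi_y,\qquad r_z=\sum_yt^z_y\psi_y.\]
Then, with probability at least $1/100$, both $\theta\in\Theta$ and $\sum_{i\le n}u_z(x_i)^2\le1$.
\end{proposition}

Here $f_\theta$ is the mask, $r_z$ the tail and $u_z$ the peak. The conclusion says that the algorithm fails to find the peak. On that event,
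\begin{equation}\label{eq:reward}
\sum_{i\le n}f(x_i)\le n(\|f_\theta\|_\infty+s)+\sqrt n.
\end{equation}

\textit{Proof Outline:} We record the memory state at $\Gamma^{26}$ checkpoints. At sites that are sampled lightly, noise and the memory bound together keep the tail out of this record. Heavily sampled sites are few, and there the tail can be absorbed into the mask. The difficulty is that the learner decides which sites are heavy, using the very values that we want to alter. We therefore measure heaviness by an expectation conditional on the record, and we smooth it along the site's own coordinate. Absorbing the tail is then a diffeomorphism of the space of masks. We bound its cost in relative entropy, including the Jacobian. The full proof is in Appendix~\ref{app:mask}.

\subsubsection{Regret Analysis}

We begin with a finite example. For an odd prime $q$, let $L=\lfloor q^{1/300}\rfloor$. The arms are the $K=Lq$ unit vectors
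\[q^{-1/2}\big(e^{2\pi i(aj^2+bj)/q}\big)_{0\le j<q}\in\mathbb C^q=\RR^{2q},\qquad0\le a<L,\quad0\le b<q,\]
and the objective is a real linear function of norm at most one.

\begin{theorem}[Linear Structure Can Be Worthless]\label{thm:linear}
Let $q$ be large, $q^2\le n\le\exp(q^{1/150})$ and $M\le q^{1/150}$. Then $\Reg_n^*=\tO(\sqrt{nq})$, but $\Reg^*_{n,M}\ge c\sqrt{nK}$.

Moreover, let $\epsilon=\sqrt{K/(10n)}$. Every $M$-bit algorithm that names an arm after at most $K/(20\epsilon^2)$ samples misses the best arm with probability at least $1/100$, on some instance where that arm leads by at least $\epsilon/2$.
\end{theorem}

\begin{proof}
The upper bound is Fact~\ref{fact:known} in Appendix~\ref{app:prelim}. The arms form $L$ complex orthonormal bases, so their real Gram matrix has norm at most $L$. By the evaluation of Gauss sums, its off-diagonal entries have modulus at most $q^{-1/2}$.

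Let $\Y=\Z$ be the set of arms and $\Gamma=\lfloor q^{1/128}\rfloor$. Take $\phi_y=\langle y,\cdot\rangle$, $\psi_y=\mathbf 1_{\{y\}}$, $u_z=\epsilon\psi_z$ and $t^z=\epsilon(\phi_z-\psi_z)$. Then $f=f_\theta+\epsilon\phi_z$ is linear. Conditions (i) and (iii) are immediate. Condition (ii) holds because $n\epsilon^2/q\le\Gamma$ and $n\epsilon^2L^2/K\le\Gamma$.

The mask has mean squared norm $O(K\tau^2)=o(1)$. Also $\tau^2\sum_y\phi_y(x)^2\le\tau^2L\le10\epsilon^2q^{-2/3}$, so \eqref{eq:sech} gives $\|f_\theta\|_\infty=o(\epsilon)$ with probability $1-o(1)$. Let $\Theta$ be the event that the mask has norm at most $1/2$ and $\|f_\theta\|_\infty\le\epsilon/10$. On $\Theta$, the instance is admissible and $z$ leads by at least $\epsilon/2$.

By \eqref{eq:reward}, with probability at least $1/100$ the instance is admissible and the regret is at least $n\epsilon/2$. For the last claim, store the named arm and play it until round $n$. If it is $z$, then $\sum_iu_z(x_i)^2\ge K/20>1$.
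\end{proof}

The same collapse occurs for isotropic kernels of any finite smoothness.

\begin{theorem}[Local Algorithms Can Be Optimal Only Because of Memory]\label{thm:collapse}
Let $d\ge1$, $0<\alpha<\infty$ and $0<\zeta\le1/300$. There are an isotropic kernel of index $\alpha$ and an unbounded set of integers $R$ such that, at the horizons $n=\lceil R^{2\alpha+2d}\rceil$,
\[\Reg^*_n=\tilde\Theta\big(\sqrt{nR^{d-\zeta}}\big),\]
whereas
\[\Reg^*_{n,M}=\tilde\Theta\big(\sqrt{nR^{d}}\big)\qquad\text{for all }(\log n)^C\le M\le R^{d/150}.\]
The second rate is attained by the local algorithm of Proposition~\ref{prop:local} with $R^d$ cubes.
\end{theorem}

\textit{Proof Outline:} We place the spectrum on about $R^{1-\zeta}$ spheres whose radii are the nodes of a randomized quadrature rule. This is sparse enough to reduce $D_n$. It is also regular enough for the RKHS to contain good uniform approximations to localized bumps, which serve as the $\phi_y$. See Appendix~\ref{app:collapse}.

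\begin{remark}\label{rem:all}
For smooth enough kernels, a gap persists at every large horizon. Use all large powers of two $R$ in the same construction. Then $\Reg_n^*=\tO(n^{\rho_\alpha(d-\zeta)})$, while $\Reg^*_{n,M}\ge cn^{1/2+d/(4\alpha+4d)}$ for all large $n$ and all $M\le n^c$. The second exponent is strictly larger when $2\alpha\zeta\ge d^2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

For isotropic kernels, smoothness determines the regret exponent to within one dimension. It determines the exponent exactly when the kernel is positive definite in one more dimension. This explains, without any density estimate, why no benefit was found in \cite{LJ} for the Mat\'ern and $\gamma$-exponential kernels. Where a benefit exists, it may be wholly unavailable to algorithms with little memory. Theorem~\ref{thm:collapse} covers every sketch, sparse surrogate or hybrid scheme that fits within its memory budget.

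The results have limits. Theorem~\ref{thm:formula} leaves a logarithmic gap. Theorem~\ref{thm:collapse} concerns specially constructed kernels, and its constants $1/300$ and $1/150$ are small and not optimized. We do not know whether limited memory can erase the full gain $\zeta=1$, or how the regret behaves for larger $M$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{itemize}
\item \textbf{Memory:} An $M$-bit algorithm has a state in $\{0,1\}^M$. In round $i$ it draws $x_i$ from a distribution determined by its state. It then draws a new state from a distribution determined by the old state, $x_i$ and the observation. These measurable rules may depend on $i$, $n$, the kernel and a free random seed. Our lower bounds average over a prior, so we may fix the seed and the initial state.

\item \textbf{RKHS:} The members of $\mathcal H_k$ are the real functions $f(x)=\int e^{i\omega\cdot x}h(\omega)\,d\nu(\omega)$, and $\|f\|_k$ is the least possible value of $\|h\|_{L^2(\nu)}$.

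\item \textbf{Spheres:} The Fourier transform of the uniform distribution on the unit sphere of $\RR^d$ is written $\Omega(|x|)$. The standard Bessel estimates give $|\Omega^{(j)}(r)|\le C_j(1+r)^{-(d-1)/2}$ for $j\ge0$.

\item \textbf{Mask distribution:} Its log-density is $1/\tau$-Lipschitz, and its $j$th derivative is $O(\tau^{-j})$ for $j\le3$. Also $\E e^{a\theta_y/\tau}=1/\cos(\pi a/2)\le e^{2a^2}$ for $|a|\le1/2$. Hence
\begin{equation}\label{eq:sech}
\PP\big(|\langle c,\theta\rangle|>\lambda\tau\|c\|_2\big)\le4e^{-\lambda/2}.
\end{equation}

\item \textbf{Likelihood ratios:} Let $\PP_f$ be the law of the whole run on $f$. For bounded $u$,
\begin{equation}\label{eq:lr}
\frac{d\PP_{f+au}}{d\PP_f}=e^{aW-a^2A/2},\qquad W=\sum_iu(x_i)\eta_i,\qquad A=\sum_iu(x_i)^2.
\end{equation}
Taking $a=-3$ shows that $\PP_f(W\le-3,\,A\le1)\le e^{-9/2}$. So every event $E\subseteq\{A\le1\}$ satisfies
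\begin{equation}\label{eq:com}
\PP_{f+u}(E)\ge e^{-7/2}\big(\PP_f(E)-e^{-9/2}\big).
\end{equation}
\end{itemize}

\begin{fact}[\cite{LS,MS}]\label{fact:known}
Let $k(x,x)\le1$. On a finite domain with at most $n^{C}$ points, $\Reg_n^*=\tO(\sqrt{n\gamma_n})$. For a fixed non-constant continuous kernel on $[0,1]^d$, $\Reg_n^*=\Omega(\sqrt{n\gamma_n/\log n})$, and in particular $\Reg_n^*\ge c\sqrt n$.
\end{fact}

\section{Spectral Characterizations}

\subsection{Proof of Proposition~\ref{prop:index}}\label{app:index}

Suppose that the tail bound holds for some $a'>a$. By Cauchy--Schwarz, $\int(1+|\omega|)^a|h|\,d\nu\le C\|h\|_{L^2(\nu)}$. Thus $\mathcal H_k\hookrightarrow\mathcal C^a$.

Conversely, assume this embedding and fix an integer $m>a$. An $m$th difference with small step $t$ along the $l$th axis is at most $Ct^a$ on the unit ball of $\mathcal H_k$. This means that $\int|e^{it\omega_l}-1|^{2m}d\nu\le Ct^{2a}$. Averaging over $t\in[0,1/R]$ gives $\nu(|\omega_l|\ge R)\le CR^{-2a}$ for each $l$. \qed

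\subsection{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

\textbf{Upper bound.} Note that $D_n\ge1$. The shells with $j^{d-1}\le n\nu_j$ are covered by $CD_n$ unit cubes, and the other shells have total mass at most $D_n/n$. On a cube with center $\omega_0$, replace $e^{i(\omega-\omega_0)\cdot x}$ by its Taylor polynomial of degree $C\log n$. The error is at most $1/n$.

Thus every feature vector $(\omega\mapsto e^{i\omega\cdot x})\in L^2(\nu)$ lies within squared distance $2D_n/n$ of a fixed subspace of real dimension $r\le CD_n\log^dn$. Every Gram matrix of $n$ points is therefore a sum $G_1+G_2$ of positive semidefinite matrices with $\operatorname{rank}G_1\le r$, $\tr G_1\le n$ and $\tr G_2\le2D_n$. So $2\gamma_n\le r\log(1+n)+2D_n$. Since $\alpha>0$, restricting play to a grid of polynomial size costs $O(1)$ regret. Fact~\ref{fact:known} gives the bound.

\textbf{Lower bound.} Let $w_j=\min\{j^{d-1},n\nu_j\}$. Let $g$ be the Fourier transform of the measure $\sigma$ that equals $(w_j/\nu_j)\nu$ on the $j$th shell, omitting empty shells. Then $g(0)=D_n$, and every translate of $g$ has squared norm at most $\sum_jw_j^2/\nu_j\le nD_n$.

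Multiply $g$ by a Schwartz function that is at least one on $[-1,1]^d$ and has compactly supported transform. Plancherel's theorem gives
\[\int_{[-1,1]^d}g^2\le C\sum_{U}\sigma(U)^2\le C\sum_j\frac{w_j^2}{j^{d-1}}\le CD_n,\]
where $U$ ranges over the unit lattice cubes. For the middle step, a cube meets $O(1)$ shells, and by isotropy it receives at most $Cw_j/j^{d-1}$ from the $j$th.

Let $z$ be uniform on $\X$ and $u_z=c\,g(\cdot-z)/\sqrt{nD_n}$. For small $c$, we have $\|u_z\|_k\le1$ and $n\,\E_zu_z(x)^2\le1/10$ for all $x$. On the zero objective, $\sum_iu_z(x_i)^2\le1$ with probability at least $0.9$. By \eqref{eq:com}, this event has probability at least $1/100$ on the objective $u_z$. The regret is then at least $c\sqrt{nD_n}-\sqrt n$. This suffices when $D_n$ exceeds a constant, and Fact~\ref{fact:known} covers the other case. \qed

\section{Local Optimization}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

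Let $A$ be a compact subset of one cube. Maximizing an interpolation determinant gives at most $b$ points of $A$ whose Lagrange functions reproduce the polynomial space on $A$ and are bounded by one there. Sample each point $\lceil Cb^2\Delta^{-2}\log n\rceil$ times. Round the observations to multiples of $1/n$, clip them to $[-n,n]$, and interpolate their means. If $\Delta\ge Cb(\varepsilon+1/n)$, the result is within $\Delta$ of $f$ on $A$ with probability at least $1-n^{-3}$. Failures contribute $O(1)$ expected regret, so assume that there are none.

Let $\Delta_p=2^{-p}$. Run passes $p=1,2,\dots$ as long as $\Delta_p\ge Cb(\varepsilon+\sqrt{K/n})$. Pass $p$ starts with a point $\hat x$ and a number $v$ such that $\max f-2\Delta_{p-1}\le v\le f(\hat x)$. Initially $v=-1$ and $\hat x$ is arbitrary.

Visit the cubes in turn, and let $A_1$ be the current cube. For $l=1,\dots,p$, compute an estimate $\hat f_l$ on $A_l$ with accuracy $\Delta_l$, and put
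\[A_{l+1}=\{x\in A_l:\hat f_l(x)\ge v-\Delta_l\}.\]
Leave the cube early if this set is empty. A maximizer of $f$ is never removed. At the end of the pass, let $\hat x$ maximize $\hat f_p$ over all the sets $A_p$, and put $v=\hat f_p(\hat x)-\Delta_p$. This restores the invariant. After the last pass, play $\hat x$.

Points of $A_l$ have gap at most $8\Delta_l$, so pass $p$ costs at most $CKb^3\log n/\Delta_p$. If $p$ is the last pass, the final stage costs at most $2n\Delta_p$. Summing gives the regret bound. All the sets, points and estimates in use at one time are determined by a bounded number of cube indices and thresholds and by $O(b\log n)$ rounded sums. The thresholds can be stored on a grid of mesh $1/n$, with the rounding absorbed into the estimation error. This gives the memory bound. \qed

\section{Memory Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:mask}}\label{app:mask}

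All constants in this proof are absolute. Put
\[N=\Gamma^{26},\quad\beta=\sqrt{n\Gamma/N},\quad\delta=\beta s,\quad w=\tau/\Gamma,\quad m=\frac n{N\Gamma^3},\quad\iota=ne^{-\Gamma}.\]
Then $\delta=\Gamma^{-12}$, $w=\Gamma^{18}s$, $\beta w=\Gamma^6$, $N\beta\tau=\Gamma^{33}$ and $|\Y|\iota\le1/n$.

\medskip\noindent\textbf{Step 1: The record.}
Split the rounds into $N$ blocks, each of length at most $2n/N$. At the end of each block, with probability $n^{-2}$, replace the state by a uniformly random one. This changes the law of the run by at most $1/n$ in total variation. We work with the modified algorithm until the last line of the proof.

Let $V=(V_1,\dots,V_N)$ list the states at the ends of the blocks. For every objective, each transition $V_{j-1}\to V_j$ has probability at least $n^{-2}2^{-M}\ge e^{-\Gamma}$. Given $V$, the blocks are independent. For a fixed value of $V$, write $Q(f)=\log\PP_f(V)$, and let $\partial_u$ be the derivative in the direction of a bounded function $u$.

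\begin{lemma}\label{lem:smooth}
For every $V$ and all bounded $f,u$:
\begin{enumerate}[label=(\alph*)]
\item $(\partial_uQ)^2\le2N\Gamma\;\E_f[\sum_iu(x_i)^2\mid V]$;
\item $|\partial_u^lQ|\le CN(\beta\|u\|_\infty)^l$ for $l=1,2,3$;
\item if $0\le\varphi\le1$ and $h(f)=\iota+\E_f[\sum_i\varphi(x_i)\mid V]$, then $|\partial_u\log h|\le C\beta\|u\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
All moments below are conditional on $V$. By \eqref{eq:lr}, $\partial_uQ=\E W$ and $\E e^{aW-a^2A/2}\le e^{N\Gamma}$. Jensen's inequality gives $a\E W-a^2\E A/2\le N\Gamma$ for all real $a$, which is (a).

Now let $\|u\|_\infty=1$ and $b=2n/N$. Let $W_j,A_j$ be the contributions of block $j$ to $W,A$. The Gaussian martingale tail bound and the lower bound on transitions give
\[\PP_f(|W_j|>\lambda\mid V)\le2e^{\Gamma-\lambda^2/(2b)}.\]
Hence $\E|W_j|^l\le C\beta^l$ for $l\le3$. Also $A_j\le b\le2\beta^2$. The first three derivatives of the $j$th log transition probability are
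\[\E W_j,\qquad\operatorname{Var}W_j-\E A_j,\qquad\E(W_j-\E W_j)^3-3\operatorname{Cov}(W_j,A_j).\]
Summing over $j$ proves (b).

For (c), let $X_j\in[0,b]$ be the sum of $\varphi(x_i)$ over block $j$. Then $\partial_uh=\sum_j\operatorname{Cov}(X_j,W_j)$. The tail bound gives $\E(|W_j|-2\sqrt{b\Gamma})_+\le\sqrt b\,e^{-\Gamma}$. Therefore $|\operatorname{Cov}(X_j,W_j)|\le C\beta(\E X_j+be^{-\Gamma})$, and we sum over $j$.
\end{proof}

\medskip\noindent\textbf{Step 2: Heavy sites.}
Let $\pi$ be the density of $\theta$. Let $\PP_0$ be the joint law of $(V,\theta)$ when the objective is $f_\theta$. Its density is $G\pi$, where $G=e^{Q(f_\theta)}$. Until Step 5, $\E$ refers to $\PP_0$ together with an independent $z$.

On $\RR^\Y$ use the norm $\|v\|_*=\|v\|_\infty+\mu\|v\|_1$. By (i), $\|f_v\|_\infty\le\|v\|_*$. The coordinate vectors satisfy $\|e_y\|_*\le2$. Define the following functions of $(V,\theta)$, none of which depends on $z$:
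\begin{gather*}
S_y=\partial_{\psi_y}Q(f_\theta),\qquad h_y=\iota+\E_{f_\theta}\Big[\sum_i|\psi_y(x_i)|\Bigm|V\Big],\\
H_y(\theta)=\frac\beta m\int_\RR e^{-|r|/w}h_y(\theta+re_y)\,dr,\\
p_y=\frac{H_y}{1+H_y},\qquad J=\sum_yp_y,\qquad\chi_y=\frac{p_y}{1+\mu J}.
\end{gather*}
The weight $\chi_y$ is the fraction of the tail that we will absorb at site $y$. Condition (i) and Lemma~\ref{lem:smooth}(b), applied to $\sum_y\pm\psi_y$, give
\begin{equation}\label{eq:sums}
\sum_yh_y\le n+1,\qquad\sum_y|S_y|\le CN\beta,\qquad\sum_y\chi_y\le\min\{J,1/\mu\}.
\end{equation}

By Lemma~\ref{lem:smooth}(c), $\log h_y$ is $C\beta$-Lipschitz for $\|\cdot\|_*$. The same then holds for the continuously differentiable functions $\log H_y$, $\log p_y$, $\log(1+\mu J)$ and $\log\chi_y$. Along a site's own coordinate, differentiating the convolution kernel gives the better bound
\begin{equation}\label{eq:own}
|\partial\log p_y/\partial\theta_y|\le1/w.
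\end{equation}
Finally, $h_y(\theta+re_y)\ge e^{-C\beta|r|}h_y(\theta)$ and $1/w\le\beta$, so $H_y\ge ch_y/m$. Since $1-\chi_y\le1-p_y+\mu J$, we get
\begin{equation}\label{eq:light}
(1-\chi_y)h_y\le C(m+n\mu J).
\end{equation}

\begin{lemma}\label{lem:few}
$\E J\le C\Gamma^{35}$.
\end{lemma}

\begin{proof}
Call $y$ \emph{stable} if $|Q(f_{\theta+re_y})-Q(f_\theta)|\le1$ for all $|r|\le\tau$. Such a shift also changes $\pi$ by a factor of at most $e$. So a change of variables gives
\[\E\big[\mathbf 1_{\{y\text{ stable}\}}\,h_y(\theta+re_y)\big]\le e^2\,\E h_y\qquad(|r|\le\tau).\]
The range $|r|>\tau$ contributes at most $2\beta w(n+1)e^{-\Gamma}/m\le4\beta w\iota/m$ to $H_y$. Hence
\[\E[\mathbf 1_{\{y\text{ stable}\}}H_y]\le C(\beta w/m)\,\E h_y.\]

If $y$ is unstable, follow the $y$th coordinate to the nearest point at which $Q$ has changed by one. Along the way, $G\ge G(\theta)/e$. The derivative of $Q$ there differs from $S_y$ by at most $CN\beta\mu$, by (i) and Lemma~\ref{lem:smooth}(b). Since $CN\beta\mu\tau\le1/2$,
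\[G(\theta)\mathbf 1_{\{y\text{ unstable}\}}\le2e\int_{-\tau}^\tau(G|S_y|)(\theta+re_y)\,dr.\]
Integrating against $\pi$ and summing over $V$ gives $\PP_0(y\text{ unstable})\le C\tau\,\E|S_y|$.

Now use $p_y\le\min\{1,H_y\}$ and \eqref{eq:sums}. We obtain $\E J\le C\beta wn/m+CN\beta\tau\le C\Gamma^{35}$.
\end{proof}

\medskip\noindent\textbf{Step 3: The transport.}
Fix $V$ and $z$, write $t=t^z$, and let $\chi t$ denote the coordinatewise product. For $|a|\le1$ put
\[\Phi_a(\theta)=\theta-a\,\chi(\theta)t.\]
This is a finite-dimensional anticipating shift, of the kind studied for Gaussian measures in \cite{Ramer}. Let $B$ be the Jacobian matrix of $\theta\mapsto\chi(\theta)t$. The Lipschitz bound on $\log\chi_y$ gives
\[|(Bv)_y|\le C\delta\chi_y\|v\|_*.\]
By \eqref{eq:sums}, $\|Bv\|_*\le C\delta\|v\|_*$. So $\Phi_a$ differs from the identity by a contraction, and it is a diffeomorphism with positive Jacobian determinant. Taking $v=B^{l-1}e_y$ and summing over $y$ also gives
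\begin{equation}\label{eq:trace}
|\tr B^l|\le J(C\delta)^l.
\end{equation}

We have $f_{\Phi_a(\theta)}+ar_z=f_\theta+a\Delta$, where
\[\Delta=\sum_y(1-\chi_y)t_y\psi_y-\sum_y\chi_yt_y(\phi_y-\psi_y).\]
The second sum is uniformly at most $s\min\{1,\mu J\}$, so $\|\Delta\|_\infty\le2s$. Define
\[\Lambda(a)=Q(f_\theta+a\Delta)-Q(f_\theta)+\log\frac{\pi(\Phi_a(\theta))}{\pi(\theta)}+\log\det(I-aB).\]
Changing variables separately for each $V$ shows that, for every $a$ and $z$,
\begin{equation}\label{eq:one}
\int e^{\Lambda(a)}d\PP_0=\sum_V\int\PP_{f_\theta+ar_z}(V)\,\pi(\theta)\,d\theta=1.
\end{equation}
Let $\PP_z$ be the law of $(V,\theta)$ when the objective is $f_\theta+r_z$. The same change of variables shows that the law of $(V,\Phi_1(\theta))$ under $\PP_0$ has relative entropy $-\int\Lambda(1)\,d\PP_0$ with respect to $\PP_z$.

\medskip\noindent\textbf{Step 4: The cost of the transport.}
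Use Lemma~\ref{lem:smooth}(b), \eqref{eq:trace} and the series $\log\det(I-aB)=-\sum_la^l\tr B^l/l$. They give
\[\sup_{|a|\le1}|\Lambda'''(a)|\le C\big(N\delta^3+J(s/\tau)^3+J\delta^3\big).\]
By Lemma~\ref{lem:few}, the right side has mean at most $C/\Gamma$. The lower derivatives are also bounded, uniformly in $(V,\theta)$, because $J\le|\Y|$. We may therefore differentiate \eqref{eq:one} twice at zero. This gives $\E\Lambda'(0)=0$ and $\E\Lambda''(0)=-\E\Lambda'(0)^2$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
-\E\Lambda(1)\le\tfrac12\E\Lambda'(0)^2+C/\Gamma.
\end{equation}
Now
\[\Lambda'(0)=\partial_\Delta Q-\langle\chi t,\nabla\log\pi\rangle-\tr B.\]
We bound the three terms by fixing $(V,\theta)$ and averaging over $z$ with (ii).

\emph{The record.} The first sum in $\Delta$ contributes $\sum_y(1-\chi_y)S_yt_y$ to $\partial_\Delta Q$. Its mean square over $z$ is at most $s^2X$, where $X=\sum_y(1-\chi_y)^2S_y^2$. Put $c_y=(1-\chi_y)^2S_y$ and $u=\sum_yc_y\psi_y$. Then $X=\partial_uQ$, and $u^2\le\sum_yc_y^2|\psi_y|$ by (i). Lemma~\ref{lem:smooth}(a) and \eqref{eq:light} give
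\[X^2\le2N\Gamma\sum_yc_y^2h_y\le CN\Gamma(m+n\mu J)X.\]
Thus $s^2X\le C(\Gamma^{-1}+\Gamma^{28}\mu J)$. By Lemma~\ref{lem:smooth}(b), the second sum in $\Delta$ contributes a term whose square is at most $CN^2\delta^2\mu J=C\Gamma^{28}\mu J$.

\emph{The prior.} The mean square of the second term is at most $Js^2/\tau^2=\Gamma^{-38}J$.

\emph{The Jacobian.} We have
\[\tr B=\sum_yt_y\chi_y\frac{\partial\log p_y}{\partial\theta_y}-\big\langle\chi t,\nabla\log(1+\mu J)\big\rangle.\]
By \eqref{eq:own}, the sum has mean square at most $Js^2/w^2=\Gamma^{-36}J$. The other term is at most $C\beta\|\chi t\|_*\le C\delta$ in absolute value.

Lemma~\ref{lem:few} now gives $\E\Lambda'(0)^2\le C/\Gamma$. By \eqref{eq:taylor} and Pinsker's inequality, the law of $(V,\Phi_1(\theta))$ under $\PP_0$ is within $C/\sqrt\Gamma$ of $\PP_z$ in total variation, on average over $z$.

\medskip\noindent\textbf{Step 5: Restoring the peak.}
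Let $A_z=\sum_iu_z(x_i)^2$ and $F_z(V,\theta)=\min\{1,\E_{f_\theta+r_z}[A_z\mid V]\}$. Since $\|\Delta\|_\infty\le2s$, Lemma~\ref{lem:smooth}(c) gives
\[F_z(V,\Phi_1(\theta))\le2\big(\iota+\E_{f_\theta}[A_z\mid V]\big).\]
On the objective $f_\theta$, the queries are independent of $z$. So by (iii), the right side has mean at most $2\iota+1/5$. Step 4 and the conditional Markov inequality show that, on the objective $f_\theta+r_z$,
\[\PP(A_z>1)\le2\iota+\tfrac15+C/\sqrt\Gamma\le0.3.\]
The event $\{\theta\in\Theta,\ A_z\le1\}$ therefore has probability at least $0.6$ on that objective. Apply \eqref{eq:com} with $u=u_z$ for each $(\theta,z)$ and average. On the objective $f$, the event has probability at least $0.017$. Undoing the random resets costs at most $1/n$, which leaves at least $1/100$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

Let $R$ be a large integer and $P=\lceil R^{1-\zeta}\rceil$. We first work on the rescaled domain $[0,R]^d$.

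\medskip\noindent\textbf{Two bumps.}
For $a\in C_c^\infty((1,2))$, the function $\bar\kappa_a(x)=\int_1^2a(r)\Omega(r|x|)\,dr$ is Schwartz. Its Fourier transform is a constant multiple of $a(|\omega|)|\omega|^{1-d}$.

Fix $a_0$ with integral one, and put $\bar g=\bar\kappa_{a_0}$, so that $\bar g(0)=1$. Fix $a_1$ equal to a positive multiple of $r^{d-1}$ on the support of $a_0$, and put $\psi=\bar\kappa_{a_1}$. Scale $a_1$ so that $\sum_{y\in\mathbb Z^d}|\psi(x-y)|\le1$ for all $x$. Since $2\pi-2>2$, Poisson summation gives a constant $c_0>0$ with
\begin{equation}\label{eq:poisson}
\sum_{y\in\mathbb Z^d}e^{i\omega\cdot y}\psi(x-y)=c_0e^{i\omega\cdot x}\qquad\text{whenever }|\omega|\in\operatorname{supp}a_0.
\end{equation}

\medskip\noindent\textbf{The spheres.}
We use a stochastic quadrature rule, following the idea of Haber \cite{Haber}. Cut $[1,2]$ into $P$ equal intervals $I$. In each one, take $d$ equally spaced interior nodes and one independent uniform node $\xi_I$. Let $\Pi_IF$ be the polynomial of degree less than $d$ that interpolates $F$ at the fixed nodes, and put
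\[T_IF=\int_I\Pi_IF+P^{-1}(F-\Pi_IF)(\xi_I).\]
This rule is unbiased for $\int_IF$, and its weights are $O(1/P)$. Its error is at most $CP^{-1}\min\{\|F\|_\infty,P^{-d}\|F^{(d)}\|_\infty\}$. For $F(r)=a(r)\Omega(r|x|)$, the Bessel estimates bound this by
\[CP^{-1}(1+|x|)^{-(d-1)/2}\min\Big\{1,\frac{(1+|x|)^d}{P^d}\Big\}\le CP^{-1}P^{-(d-1)/2}.\]
Let $\kappa_a(x)=\sum_IT_IF$. Both $\kappa_a$ and $\bar\kappa_a$ are $C$-Lipschitz. Hoeffding's inequality and a union bound over a net of polynomial size show that the nodes can be fixed so that, for $a\in\{a_0,a_1\}$,
\begin{equation}\label{eq:flat}
|\kappa_a(x)-\bar\kappa_a(x)|\le\mu_0:=CP^{-d/2}\sqrt{\log R}\qquad(|x|\le3\sqrt d\,R).
\end{equation}

Let $\kappa^R$ be the average of $\Omega(r|x|)$ over the $(d+1)P$ nodes $r$. This is an isotropic kernel. Put $g=\kappa_{a_0}$ and $\phi=\kappa_{a_1}$. Because the weights are $O(1/P)$, all translates of $g$ and $\phi$ have norm at most $C$ in the RKHS of $\kappa^R$.

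\medskip\noindent\textbf{The kernel and the upper bounds.}
Let $R_j=2^{j!}$ and
\[k(x)=Z^{-1}\sum_{j\ge j_0}R_j^{-2\alpha}\kappa^{R_j}(R_jx),\qquad Z=\sum_{j\ge j_0}R_j^{-2\alpha},\]
where $j_0$ is large enough that $Z\le1$. By Proposition~\ref{prop:index}, the index is $\alpha$.

Take $R=R_j$ with $j$ large, and $n=\lceil R^{2\alpha+2d}\rceil$. The $j$th term occupies on the order of $P$ shells, each of which contributes on the order of $R^{d-1}$ to $D_n$. The earlier terms contribute $O(R_{j-1}^d)$ and the later ones $O(nR_{j+1}^{-2\alpha})$. So $D_n\asymp R^{d-\zeta}$, and Theorem~\ref{thm:formula} gives $\Reg_n^*$.

If $\|f\|_k\le1$, the frequencies above $2R$ contribute at most $CR_{j+1}^{-\alpha}\le1/(2n)$ to $f$. On a cube of side $1/R$, the rest of $f$ is within $1/(2n)$ of a Taylor polynomial of degree $C\log n$. Proposition~\ref{prop:local} gives regret $\tO(\sqrt{nR^d})$ with $(\log n)^C$ bits.

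\medskip\noindent\textbf{The hard instances.}
The rest of the proof uses only two facts: $R^{2\alpha+2d}\le n\le(2R)^{2\alpha+2d}$, and $k-R^{-2\alpha}\kappa^R(R\,\cdot)$ is positive definite. It therefore also proves the lower bound in Remark~\ref{rem:all}. The upper bound in that remark follows as in Theorem~\ref{thm:onedim}(c).

Return to $[0,R]^d$. With a small constant $c_1\le1$, put
\[\Y=\mathbb Z^d\cap[-R,2R]^d,\quad\Z=\mathbb Z^d\cap[0,R]^d,\quad\Gamma=\lceil R^{d/140}\rceil,\quad\epsilon^2=c_1R^d/n.\]
Define $\psi_y=\psi(\cdot-y)$, $\phi_y=\phi(\cdot-y)$ and
\[t_y^z=\frac\epsilon{c_0}(g-\bar g)(y-z),\qquad u_z=\epsilon g(\cdot-z)-r_z.\]
The objective in Proposition~\ref{prop:mask} is then $f=f_\theta+\epsilon g(\cdot-z)$. The conditions on $n$ and $M$ hold for large $R$. We check the other three.

(i) This follows from \eqref{eq:flat}, because $64/140<(1-\zeta)/2$.

(ii) By \eqref{eq:flat}, $n\|t^z\|_\infty^2\le CR^{\zeta d}\log R\le\Gamma$. For the second bound, let $\sigma$ be the total variation measure of the spectral measure of $g-\bar g$. It is supported in $|\omega|\le2$. Since $P\le R$, it gives mass at most $CP^{-1}R^{1-d}$ to each ball of radius $1/R$.

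For $c\in\RR^\Y$, let $\hat c(\omega)=\sum_yc_ye^{i\omega\cdot y}$. Take an even Schwartz function $\Psi$ whose transform equals one on $[-2,2]^d$, and put $\Psi_R=R^d\Psi(R\,\cdot)$. Then $\hat c=\hat c*\Psi_R$, so $|\hat c|^2\le C|\hat c|^2*|\Psi_R|$. The bound on balls gives $(|\Psi_R|*\sigma)(\omega)\le C(R/P)(1+|\omega|)^{-d-1}$. By periodicity and Parseval's identity,
\[\int|\hat c|^2d\sigma\le C(R/P)\|c\|_2^2.\]
By Cauchy--Schwarz, the matrix $[(g-\bar g)(y-z)]$ thus has operator norm at most $CR/P$. Since $2\zeta<1/140$,
\[n\,\E_z\langle c,t^z\rangle^2\le Cn\epsilon^2R^{-d}(R/P)^2\|c\|_2^2\le\Gamma\|c\|_2^2.\]

(iii) By \eqref{eq:poisson}, extending the sum that defines $r_z$ to all of $\mathbb Z^d$ gives exactly $\epsilon(g-\bar g)(\cdot-z)$. The added sites are at distance at least $R$ from the domain, and $\psi$ is Schwartz. Thus $u_z=\epsilon\bar g(\cdot-z)+O(\epsilon R^{-d})$. It follows that $|u_z|\le1$ and $n\,\E_zu_z(x)^2\le Cc_1\le1/10$.

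\medskip\noindent\textbf{The size of the mask.}
We have $\tau^2=\Gamma^{39}/n\le\epsilon^2R^{-0.7d}$ and $\sum_y\phi_y(x)^2\le2+CR^d\mu_0^2\le R^{d/100}$. By \eqref{eq:sech}, with probability $1-o(1)$ we have $|f_\theta|\le\epsilon R^{-d/4}$ on an $R^{-d}$-net of the domain. The Lipschitz constant of $f_\theta$ is at most $C\|\theta\|_1$, which has mean $O(R^d\tau)$. Also $\E\|f_\theta\|_{\kappa^R}^2\le CR^d\tau^2\le C\epsilon^2R^{0.3d}$. By Markov's inequality, the set
\[\Theta=\big\{\theta:\|f_\theta\|_\infty\le2\epsilon R^{-d/4},\ \|f_\theta\|_{\kappa^R}\le\epsilon R^{d/4}\big\}\]
has probability $1-o(1)$.

\medskip\noindent\textbf{Conclusion.}
Let $\theta\in\Theta$. Since $\epsilon\le R^{-\alpha-d/2}$,
\[\|f(R\,\cdot)\|_k\le R^\alpha\epsilon(R^{d/4}+C)\le1,\]
so the instance is admissible. Moreover $f(z)\ge(1-o(1))\epsilon$, while the right side of \eqref{eq:reward} is $o(n\epsilon)$. By Proposition~\ref{prop:mask}, with probability at least $1/100$ the instance is admissible and the regret is at least $n\epsilon/2$. Hence
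\[\Reg^*_{n,M}\ge\frac{n\epsilon}{200}=c\sqrt{nR^d}.\]
This completes the proof. \qed

\end{document}
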